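# Differentially Private Decomposable Submodular Maximization at the Cost of $r$ Selections

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposable submodular function can be maximized privately under a matroid constraint of rank $r$ with additive error about $r\log n/\varepsilon$, which is $r$ times the error of one Exponential Mechanism on $n$ elements. For many classes of valuations, one element can be selected at a cost $\kappa$ far below $\log n$. We ask whether $\kappa$ can always replace $\log n$.

The answer depends on the approximation factor. For every constant factor below $1-1/e$, any private selection algorithm yields error $\tilde O(r\kappa/\varepsilon)$, for every matroid and for both monotone and non-monotone valuations. For every constant factor above $1-1/e$, error $\Omega(r\log(n/r)/\varepsilon)$ can be necessary even when $\kappa$ is independent of $n$. This lower bound holds regardless of running time.

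## 1 Introduction

A function on the subsets of a ground set $\mathcal N$ is submodular if the gain from adding an element never increases as the set grows. It is *decomposable* if it is a sum $f=\sum_{I\in D}f_I$, where each agent $I$ has a submodular valuation with values in $[0,1]$. Such objectives arise in facility location, coverage and the choice of public projects. The valuations are personal data, so one would like to maximize $f$ under differential privacy [DMNS06].

Gupta et al. [GLMRT10] showed that for these objectives, $r$ greedy calls to the Exponential Mechanism cost about as much privacy as one. Chaturvedi, Nguyen and Zakynthinou [CNZ20] extended this analysis to continuous greedy algorithms. Under matroid constraints they obtained factors close to $1-1/e$ for monotone and $1/e$ for non-monotone valuations, with error about $r\log n/\varepsilon$.

The term $\log n$ can be an artifact of the encoding. In the experiments of [CNZ20], for instance, the ground set is a grid laid over a map and padded with copies of one point. Better selection algorithms are known for sparse and geometric valuations. However, the rank-independent privacy analysis uses the explicit form of the Exponential Mechanism. Substituting another algorithm and applying advanced composition raises the dependence on the rank to $r^{3/2}$. This leads to our question.

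> *Is the cost of privacy at rank $r$ always about $r$ times the cost of selecting one element, however that element is selected?*

### 1.1 Our contributions

Suppose there are at most $m$ agents, with valuations from a public class $\mathcal F$. A *demand* is the set of elements whose marginal gain, for some valuation and some current solution, exceeds some threshold. We call $\mathcal F$ *$\kappa$-selectable* if, given demands with a common feasible element, one can privately find a feasible element that misses only a small fraction of them plus $\kappa$ more (Definition 2.4). When each agent just wants to be covered, this is the rank-one problem under the promise that one element covers everybody.

**Theorem 1.1 (Informal).** *Let $\mathcal F$ be $\kappa$-selectable, monotone or not. For every matroid of rank $r$ and constant $\eta>0$, an $(\varepsilon,\delta)$-differentially private algorithm returns an independent set $S$ with*
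$$\mathbb E[f(S)]\ge(1-1/e-\eta)f(\mathrm{OPT})-O\Big(\frac{r\kappa}{\varepsilon}\log m\log\frac1\delta\Big).$$

**Theorem 1.2 (Informal).** *For every constant $\gamma>0$, there are monotone classes with $\kappa=O(\log(r/\delta))$ on which any private algorithm with factor $1-1/e+\gamma$ has additive error $\Omega(\min\{m,\ r\log(n/r)/\varepsilon\})$, even under a cardinality constraint.*

Thus $1-1/e$, usually a computational barrier, is also the exact point up to which private selection suffices for private maximization.

| Valuations | Factor | Additive error | Source |
|---|---|---|---|
| Monotone | $1-1/e-\eta$ | $r\log n/\varepsilon$ | [CNZ20, GKKMS24] |
| Non-monotone | $1/e-\eta$ | $r\log n/\varepsilon$ | [CNZ20] |
| Either | $1$ | $r\log n/\varepsilon$ | [MT07], over all independent sets |
| Either, $\kappa$-selectable | $1-1/e-\eta$ | $r\kappa/\varepsilon$ | This work |
| Monotone, $\kappa=O(\log(r/\delta))$ | $1-1/e+\gamma$ | at least $r\log(n/r)/\varepsilon$ | This work |

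*Table 1: Expected utility. Upper bounds omit factors of $\log m$, $\log(1/\delta)$ and $1/\eta$.*

The product $r\kappa/\varepsilon$ is necessary in the worst case. For any constant factor, [CNN23, Theorem 5] gives error $\Omega(r\log(\varepsilon/\delta)/\varepsilon)$ with $n=\Theta(r\varepsilon/\delta)$. When $\delta\ll\varepsilon/r$, this is $\Omega(r\kappa/\varepsilon)$, since $\kappa=O(\log n)$ always holds.

Our guarantees are in expectation, and they improve on earlier error bounds when $\kappa\log m\log(1/\delta)\ll\log n$. We do not claim polynomial time in general. Section 6 gives applications and discusses running time.

### 1.2 Related work

**Submodular maximization.** We build on Continuous Greedy [CCPV11], with the update rule of Feldman, Naor and Schwartz [FNS11]. Without privacy, Nematollahi, Vladu and Zhao [NVZ25] reach $1-1/e-\eta$ for non-monotone functions in time exponential in the rank. Section 4 shares their strategy of guessing which elements of a small pool are optimal and using other elements only with small probability. Our hard valuations resemble the partition systems of Feige [Fei98].

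**Private submodular maximization.** Mitrovic et al. [MBKK17] treat general low-sensitivity functions, with error growing as $r^{3/2}\log n$. Ghazi et al. [GKKMS24] obtain pure privacy for monotone decomposable functions by subsampling an algorithm with a one-sided guarantee, a step that we reuse. Dick, Joseph and Raman [DJR26] study coverage over an unknown domain by first discovering a domain and then running the greedy algorithm of [MBKK17].

**Private algorithms as subroutines.** Beimel, Nissim and Stemmer [BNS15] secretly make a sample consistent before passing it to a private learner. Our selection step has the same outline. This idea underlies closure theorems for private learning [ABMS20]; see also [KT26]. Those results concern labeled examples and lose no constant factor, whereas here a loss is unavoidable. Discarding the records given to a private subroutine is central to the slicing paradigm of Cohen et al. [CLNSS23].

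### 1.3 Techniques

An arbitrary selection algorithm may leak information about every agent it sees. We therefore show it only a *committee* of agents with compatible demands, and then retire them. The difficulty is to choose the committee without spending the privacy of everyone else.

We choose a compatible set $\sigma$ with probability proportional to $z^{|\sigma|}$. This distribution has two useful properties.

1. Conditioned on an agent staying off the committee, the round is distributed exactly as if that agent were absent. A martingale bound, in the spirit of the key lemma of [GLMRT10, CNZ20], then controls the privacy loss over all rounds.
2. A compatible outsider is $1/z$ times as likely as the corresponding member. Since the selection algorithm is private and satisfies most members, it must also satisfy many outsiders.

To relate the committee size to the best marginal gain, we choose $z$ at random and integrate the logarithmic derivative of the partition function, as in the occupancy method [DJPR17].

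For non-monotone valuations, demands reveal gains but not losses. We show that losses are negligible when no element is picked twice, by a variant of the bound on total movement in [CNZ20].

## 2 Preliminaries

The ground set $\mathcal N$ has size $n$, and $m\ge3$ is a public bound on the number of agents. Throughout, $0<\varepsilon\le1$, $0<\delta\le\eta\le1/10$, and $T=1/\eta$ is an integer. Logarithms are natural. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

### 2.1 Submodular functions

Let $f(u\mid S)=f(S\cup\{u\})-f(S)$. The random set $R(y)$ contains each $u$ independently with probability $y_u$, and $F(y)=\mathbb E f(R(y))$ is the multilinear extension. For a set $A$ of agents, $f_A$ and $F_A$ denote the sums over $A$.

**Lemma 2.1 ([FNS11]).** *If $f$ is non-negative and submodular and all $y_u\le a$, then $F(y\vee\mathbf 1_O)\ge(1-a)f(O)$ for every $O$.*

### 2.2 Matroid constraints

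The constraint is a matroid $\mathcal M=(\mathcal N,\mathcal I)$ of rank $r$, with polytope $P(\mathcal M)$. The set $\mathrm{OPT}$ maximizes $f$ over $\mathcal I$.

**Lemma 2.2 (Swap rounding, [CVZ10]).** *A point $y\in P(\mathcal M)$ can be rounded, without access to $f$, to a random $S\in\mathcal I$ with $\mathbb E f(S)\ge F(y)$ for every submodular $f$.*

### 2.3 Differential Privacy

Two datasets are neighbors if one is obtained by adding a record to the other. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if
$$\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$$
for all neighbors $D,D'$ and events $E$. We use post-processing, basic composition and group privacy. The last of these extends our results to replacement of a record, up to constants.

**Lemma 2.3 (Exponential Mechanism, [MT07]).** *For a score of sensitivity 1 on a finite range $\mathcal R$, an $(\varepsilon,0)$-differentially private algorithm achieves expected score within $\frac2\varepsilon(1+\log|\mathcal R|)$ of the maximum.*

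### 2.4 Selectors

Let $\mathcal F$ be a class of submodular functions $2^{\mathcal N}\to[0,1]$. A *demand* is a set $\{u:g(u\mid S)>\theta\}$ with $g\in\mathcal F$, $S\subseteq\mathcal N$ and $\theta\in[0,1]$.

**Definition 2.4.** Let $\kappa\ge1$. A *selector* for a non-empty *menu* $M\subseteq\mathcal N$ is a $(1,\delta)$-differentially private algorithm $\mathcal A_M$ that maps multisets $\sigma$ of at most $m$ demands to elements of $M$, with the following guarantee. If the demands have a common element in $M$, then the expected number of demands not containing $\mathcal A_M(\sigma)$ is at most $\eta|\sigma|+\kappa$. The class $\mathcal F$ is *$\kappa$-selectable* if every menu has a selector.

The value of $\kappa$ may depend on $\eta$ and $\delta$. We abbreviate
$$\mathrm{Err}=\frac{r\kappa\log m}{\varepsilon}\Big(\frac1{\eta^2}+\log\frac1\delta\Big).$$

## 3 Monotone Decomposable Submodular Maximization

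Algorithm 1 runs $T$ phases of $r$ rounds on a sample of *active* agents. Given a menu $M$ and demands $Q_I$, a set $\sigma$ of agents is *consistent* if $M\cap\bigcap_{I\in\sigma}Q_I\ne\emptyset$. We write $\mathcal A_M(\sigma)$ for the selector applied to their demands.

**Algorithm 1: Continuous Greedy with Committees**

1. Let $p=\varepsilon/10$, $\Lambda=\min\{\eta^2,1/\log(1/\delta)\}$ and $y=0$.
2. Put each agent in $A$ independently with probability $p$.
3. For $t=1,\dots,T$, set $B_t=\emptyset$ and repeat $r$ times:
   - Let $M=\{u\notin B_t:B_t\cup\{u\}\in\mathcal I\}$. Skip the round if $M=\emptyset$.
   - Each $I\in A$ independently draws $R_I\sim R(y)$ and a uniform $\theta_I\in[0,1]$. Let $Q_I=\{u:f_I(u\mid R_I)>\theta_I\}$.
   - Draw $z$ uniformly from $(0,\Lambda]$.
   - Draw a consistent $\sigma\subseteq A$ with probability proportional to $z^{|\sigma|}$.
   - Let $u\gets\mathcal A_M(\sigma)$.
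   - Set $A\gets A\setminus\sigma$, $B_t\gets B_t\cup\{u\}$ and $y_u\gets y_u+\eta(1-y_u)$.
4. Return the swap rounding of $y$.

**Theorem 3.1.** *If $\mathcal F$ is monotone and $\kappa$-selectable, then Algorithm 1 is $(\varepsilon,\delta)$-differentially private and returns $S\in\mathcal I$ with*
$$\mathbb E f(S)\ge(1-1/e-O(\eta))f(\mathrm{OPT})-O(\mathrm{Err}).$$

The theorem follows from Theorems 3.4 and 3.5. Lemma 2.2 applies because $y\le\eta\sum_t\mathbf 1_{B_t}$.

Number the rounds $j=1,\dots,J=rT$. Let $A_0$ be the initial sample, $A_j$ the active set after round $j$, and $U=(u_j)_j$ the sequence of picks. Lemmas 3.2 and 3.3 and Theorem 3.5 do not use monotonicity, and they hold for any menus determined by earlier picks.

### 3.1 Function Estimation

We first compute the effect of one active agent $I$ on one round. Condition on the past, on $z$, and on the other agents' demands. Let $\mu$ be the distribution the committee would have without $I$.

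For $\tau\not\ni I$, let $c(\tau,Q)\in\{0,1\}$ indicate whether $\tau\cup\{I\}$ is consistent when $Q_I=Q$. Put $a(Q)=\sum_\tau\mu(\tau)c(\tau,Q)\le1$. Subsets of consistent sets are consistent, so the presence of $I$ multiplies the normalizing constant by $1+za(Q)$. Hence
$$\Pr[\sigma=\tau\mid Q]=\frac{\mu(\tau)}{1+za(Q)},\qquad \Pr[\sigma=\tau\cup\{I\}\mid Q]=\frac{z\,c(\tau,Q)\,\mu(\tau)}{1+za(Q)}.\tag{1}$$
Define
$$b(\tau)=\mathbb E_Q\frac{z\,c(\tau,Q)}{1+za(Q)}\in[0,\Lambda],\qquad q=\sum_\tau\mu(\tau)b(\tau).$$
Averaging (1) over $Q$ gives
$$\Pr[\sigma=\tau]=(1-q)\mu(\tau),\qquad\Pr[\sigma=\tau\cup\{I\}]=b(\tau)\mu(\tau).\tag{2}$$

The *record* of a run consists of $A_0\setminus\{I\}$ and, for each round, the other agents' demands, $z_j$, $\tau_j=\sigma_j\setminus\{I\}$ and $u_j$. Let $\mathbb P_0$ be its distribution when $I$ is absent, and $\mathbb P_1$ its distribution given $I\in A_0$.

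For fixed $f_I$, the quantities $b_j$ and $q_j$ of round $j$ are functions of the record. We set them to zero in skipped rounds, and let $\rho_j=\prod_{i\le j}(1-q_i)$. By (2) and the chain rule, the part of $\mathbb P_1$ on which $I$ never joins a committee has density $\rho_J\le1$ with respect to $\mathbb P_0$.

It follows that the agents who remain active are a good proxy for the whole dataset.

**Lemma 3.2.** *Let $\ell_I=\Pr[I\in A_0\setminus A_J]$. For every function $\varphi$ with values in $[0,1]$,*
$$p\,\mathbb E\varphi(U)-\ell_I\le\mathbb E[\varphi(U)\mathbf 1\{I\in A_J\}]\le p\,\mathbb E\varphi(U).$$

*Proof.* Split the distribution of the record according to the events $I\notin A_0$, $I\in A_J$ and $I\in A_0\setminus A_J$. The three parts are $(1-p)\mathbb P_0$, $p\mathbb P_0-\nu$ and $\nu'$, where $\nu$ and $\nu'$ are non-negative measures of mass $\ell_I$. Their sum is $\mathbb P_0-\nu+\nu'$. Therefore
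$$\mathbb E[\varphi\mathbf 1\{I\in A_J\}]-p\,\mathbb E\varphi=-(1-p)\int\varphi\,d\nu-p\int\varphi\,d\nu'\in[-\ell_I,0].\qquad\square$$

### 3.2 Utility Analysis

In a round that starts at $y$, let
$$w_I(v)=\Pr[v\in Q_I]=\mathbb E\,f_I(v\mid R(y))_+.$$
Set $\xi=4\kappa\log m/\Lambda$.

**Lemma 3.3.** *Condition on the state before a round, and let $\Gamma=\mathbb E\sum_{I\in A\setminus\sigma}w_I(u)$. Then*
$$\Gamma\ge(1-6\eta)\max_{v\in M}\sum_{I\in A}w_I(v)-\xi\qquad\text{and}\qquad\mathbb E|\sigma|\le2\Lambda\Gamma+5\kappa.$$

*Proof.* Let $X$ count the agents $I\in A\setminus\sigma$ with $u\in Q_I$. The denominator in (1) lies in $[1,1+\Lambda]$. So, under the conditioning used there,
$$\Pr[I\notin\sigma,\ u\in Q_I]\le\mathbb E_{\tau\sim\mu}\,w_I(\mathcal A_M(\tau))\le(1+\Lambda)\,\mathbb E[w_I(u)\mathbf 1\{I\notin\sigma\}].$$
Averaging and summing over $I$ gives
$$\mathbb EX\le(1+\Lambda)\Gamma.\tag{3}$$

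Now fix all demands. Let $Z(z)=\sum_\sigma z^{|\sigma|}$, summed over consistent sets. Let $s(z)=zZ'(z)/Z(z)$ be the expected committee size and $x(z)$ the expectation of $X$. For a consistent $\sigma\ni I$, privacy of the selector implies
$$\Pr[\mathcal A_M(\sigma\setminus\{I\})\in Q_I]\ge1-\delta-e\Pr[\mathcal A_M(\sigma)\notin Q_I].$$
We count only the outsiders who could be added to the committee consistently. By the accuracy of the selector and $\delta+e\eta\le4\eta$,
$$x(z)\ge\sum_\sigma\sum_{I\in\sigma}\frac{z^{|\sigma|-1}}{Z(z)}\Pr[\mathcal A_M(\sigma\setminus\{I\})\in Q_I]\ge\frac{(1-4\eta)s(z)-e\kappa}{z}.\tag{4}$$
Thus $0.6\,s(z)\le\Lambda x(z)+e\kappa$. Together with (3), this proves the second claim.

By (1), each agent joins with probability at most $z$, so $s(z)\le zm$. Combining this with (4),
$$(1-4\eta)\frac{Z'(z)}{Z(z)}\le x(z)+\min\{m,e\kappa/z\}.$$
The last term has integral at most $1+e\kappa\log m\le\Lambda\xi$ over $(0,1]$. Since $Z(0)=1$, integration gives
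$$\frac1\Lambda\int_0^\Lambda x(z)\,dz\ge(1-4\eta)\frac{\log Z(\Lambda)}{\Lambda}-\xi.$$

For a fixed $v\in M$, every subset of $\{I:v\in Q_I\}$ is consistent. Hence
$$\log Z(\Lambda)\ge|\{I:v\in Q_I\}|\log(1+\Lambda)\ge|\{I:v\in Q_I\}|\,\frac{\Lambda}{1+\Lambda}.$$
Average over the demands and apply (3). The first claim follows because $(1-4\eta)/(1+\Lambda)^2\ge1-6\eta$. $\square$

We state the utility guarantee in a form that also serves Section 4. Define the *credit* of agent $I$ after round $j$ as
$$\Psi_I=f_I(\emptyset)+\eta\sum_{i\le j}w_{I,i}(u_i),$$
where $w_{I,i}$ is the function $w_I$ of round $i$. Skipped rounds contribute zero.

**Theorem 3.4.** *Let $O\in\mathcal I$ be a function of $U$. Suppose the following hold in every run, for every agent and every iterate $y$:*

1. *$F_I(y)\le\Psi_I\le F_I(y)/(1-\eta)$;*
2. *$F_I(y\vee\mathbf 1_O)\ge(1-\eta)f_I(O)$;*
3. *the $i$-th menu of each phase contains at least $|O|-i+1$ elements of $O$.*

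*Then the final iterate satisfies $\mathbb EF(y)\ge(1-1/e-O(\eta))\,\mathbb Ef(O)-O(\mathrm{Err})$.*

For monotone valuations, take $O=\mathrm{OPT}$. Each update increases $F_I$ by exactly $\eta w_I(u)$, so $\Psi_I=F_I(y)$. Condition 2 follows from monotonicity, and Condition 3 from the augmentation property of matroids.

*Proof.* Let
$$g_j=\sum_{I\in A_j}w_{I,j}(u_j),\qquad h_j=\max_{v\in M_j}\sum_{I\in A_{j-1}}w_{I,j}(v),$$
with both equal to zero in skipped rounds. Let $y^t$ be the iterate after phase $t$, and put
$$\Phi_t=f_{A_0}(\emptyset)+\eta\sum_{j\le rt}g_j.$$
This is the total credit of the sampled agents, with each credit frozen just before the agent joins a committee. By Condition 1 and $F_I\le1$,
$$\Phi_t\ge F_{A_J}(y^t),\qquad(1-\eta)\Phi_T\le F_{A_J}(y^T)+|A_0\setminus A_J|.\tag{5}$$

Fix a phase $t$. By Condition 3, going backwards from its $|O|$-th round, we can assign the elements of $O$ to distinct rounds whose menus contain them. Non-negativity of the weights and submodularity give
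$$\sum_{j\text{ in phase }t}h_j\ge\sum_{o\in O}\mathbb E_R\,f_{A_J}(o\mid R(y^t))\ge F_{A_J}(y^t\vee\mathbf 1_O)-F_{A_J}(y^t).$$
By Condition 2 and (5), this is at least $(1-\eta)f_{A_J}(O)-\Phi_t$.

Write $\phi_t=\mathbb E\Phi_t$, $\Omega=(1-\eta)\mathbb Ef_{A_J}(O)$ and $\beta=\eta(1-6\eta)$. Lemma 3.3 yields
$$\phi_t-\phi_{t-1}\ge\beta(\Omega-\phi_t)-\eta r\xi.$$
Equivalently, $\Omega-\phi_t\le(\Omega-\phi_{t-1}+\eta r\xi)/(1+\beta)$. Since $\phi_0\ge0$,
$$\phi_T\ge\big(1-(1+\beta)^{-T}\big)\Omega-r\xi\ge(1-1/e-O(\eta))\,\Omega-r\xi.\tag{6}$$

It remains to pass to the whole dataset. By the second claim of Lemma 3.3 and $\Lambda\le\eta^2$,
$$\ell:=\mathbb E|A_0\setminus A_J|\le2\eta\phi_T+5\kappa rT.$$
Apply Lemma 3.2 to $f_I(O)$ and to $F_I(y^T)$, both functions of $U$, and sum over $I$. Using (5),
$$\mathbb Ef_{A_J}(O)\ge p\,\mathbb Ef(O)-\ell,\qquad p\,\mathbb EF(y^T)\ge(1-\eta)\phi_T-\ell.$$
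Since $\kappa T\le\xi$, the first inequality and (6) give
$$(1+2\eta)\phi_T\ge(1-1/e-O(\eta))\,p\,\mathbb Ef(O)-6r\xi.$$
The second gives $p\,\mathbb EF(y^T)\ge(1-3\eta)\phi_T-5r\xi$. Finally, $r\xi/p=O(\mathrm{Err})$. $\square$

### 3.3 Privacy Analysis

**Theorem 3.5.** *The sequence $U$ is $(\varepsilon,\varepsilon\delta)$-differentially private.*

*Proof.* Fix an agent $I$ and use the notation of Section 3.1. Consider a hybrid run in which $I\in A_0$, but its demand is withheld from the selector when it joins a committee. Let $\widetilde{\mathbb P}$ be the distribution of the hybrid record.

The agent joins at most once. The real and hybrid runs agree up to that call to the selector, and afterwards they post-process its answer in the same way. So for every event $E$,
$$\mathbb P_1(E)\le e\,\widetilde{\mathbb P}(E)+\delta.\tag{7}$$

Summing over the round in which $I$ joins, (2) shows that
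$$\frac{d\widetilde{\mathbb P}}{d\mathbb P_0}=\rho_J+Y,\qquad Y=\sum_{j=1}^J\rho_{j-1}b_j(\tau_j).$$
Under $\mathbb P_0$, given the record up to the draw of $\tau_j$, the $j$-th summand lies in $[0,\Lambda]$ and has mean $\rho_{j-1}q_j$. Since $e^x\le1+(e-1)x$ on $[0,1]$, the process
$$\exp\Big(\frac1\Lambda\sum_{i\le j}\rho_{i-1}\big(b_i(\tau_i)-(e-1)q_i\big)\Big)$$
is a supermartingale. The means telescope: $\sum_j\rho_{j-1}q_j=1-\rho_J\le1$. Therefore $\mathbb E_0e^{Y/\Lambda}\le e^{(e-1)/\Lambda}$, and
$$\mathbb E_0(Y-e)_+\le\Lambda\,\mathbb E_0e^{(Y-e)/\Lambda}\le e^{-1/\Lambda}\le\delta.$$
Hence $\widetilde{\mathbb P}(E)\le(1+e)\mathbb P_0(E)+\delta$. By (7), $\mathbb P_1(E)\le11\,\mathbb P_0(E)+4\delta$.

When $I$ is in the dataset, the record has distribution $\mathbb P=(1-p)\mathbb P_0+p\mathbb P_1$. Thus
$$(1-p)\mathbb P_0(E)\le\mathbb P(E)\le(1+10p)\mathbb P_0(E)+4p\delta.$$
Substituting $p=\varepsilon/10$ completes the proof. $\square$

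## 4 Non-monotone Decomposable Submodular Maximization

The *non-repeating* version of Algorithm 1 removes all earlier picks from every menu. It keeps every $y_u\le\eta$, and it competes with any solution that avoids its picks. Algorithm 2 handles the possibility that these picks include important elements of the optimum.

For $C\subseteq V\subseteq\mathcal N$ with $C\in\mathcal I$, define
$$\mathrm{val}(V,C)=\max\{f(O):O\in\mathcal I,\ O\cap V=C\}.$$

**Algorithm 2: Staged Continuous Greedy with Committees**

1. Let $V_0=C_0=\emptyset$ and $\varepsilon'=\varepsilon/(2T)$.
2. For $k=1,\dots,T$:
   - Run the non-repeating Algorithm 1 with parameter $\varepsilon'$, the valuations $S\mapsto f_I(C_{k-1}\cup S)$, and the contraction $\mathcal M/C_{k-1}$ restricted to $\mathcal N\setminus V_{k-1}$.
   - Let $W_k$ be its set of picks and $S_k$ its output. Set $V_k=V_{k-1}\cup W_k$.
   - Use the Exponential Mechanism with parameter $\varepsilon'$ and score $\mathrm{val}(V_k,\cdot)$ to choose an independent set $C_k$ with $C_{k-1}\subseteq C_k\subseteq C_{k-1}\cup W_k$.
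3. Return $C_{k-1}\cup S_k$ for a uniformly random $k\in[T]$.

The demands in stage $k$ have the form $\{u:f_I(u\mid C_{k-1}\cup R_I)>\theta_I\}$, so the selectors for $\mathcal F$ apply.

**Theorem 4.1.** *If $\mathcal F$ is $\kappa$-selectable, then Algorithm 2 is $(\varepsilon,\delta)$-differentially private and returns $S\in\mathcal I$ with*
$$\mathbb Ef(S)\ge(1-1/e-O(\eta))f(\mathrm{OPT})-O(\mathrm{Err}/\eta).$$

### 4.1 Utility Analysis

We first bound the losses that demands ignore.

**Lemma 4.2.** *Let $g$ be non-negative and submodular, and let $u_1,\dots,u_s$ be distinct. Let $R$ contain each of them independently with probability $\eta$, and put $R_j=R\cap\{u_1,\dots,u_j\}$. Then*
$$(1-\eta)\sum_{j=1}^s\mathbb E\,g(u_j\mid R_{j-1})_-\le\mathbb Eg(R).$$

*Proof.* Let $H$ consist of the $u_j\notin R$ with $g(u_j\mid R_{j-1})<0$. By non-negativity and submodularity,
$$0\le g(R\cup H)\le g(R)+\sum_{u_j\in H}g(u_j\mid R_{j-1}).$$
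The event $u_j\notin R$ has probability $1-\eta$ and is independent of $R_{j-1}$. Taking expectations proves the lemma. $\square$

**Corollary 4.3.** *Let $W$ be the set of picks of the non-repeating Algorithm 1. Its output satisfies*
$$\mathbb Ef(S)\ge(1-1/e-O(\eta))\ \mathbb E\max_{O\in\mathcal I,\ O\cap W=\emptyset}f(O)-O(\mathrm{Err}).$$

*Proof.* Apply Theorem 3.4 with $O$ a maximizer. For any fixed sequence of picks, Lemma 4.2 gives
$$0\le\Psi_I-F_I(y)=\eta\sum_j\mathbb E\,f_I(u_j\mid R_{j-1})_-\le\frac{\eta}{1-\eta}F_I(y),$$
which is Condition 1. Condition 2 is Lemma 2.1. Condition 3 follows from augmentation, since no element of $O$ is ever removed as an earlier pick. Now apply Lemma 2.2. $\square$

*Proof of the utility bound in Theorem 4.1.* In stage $k$, the Exponential Mechanism has at most $2^{rT}$ options, and their best score is $\mathrm{val}(V_{k-1},C_{k-1})$. Let $O^*$ attain $\mathrm{val}(V_T,C_T)$. Applying Lemma 2.3 in each stage,
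$$\mathbb Ef(O^*)\ge f(\mathrm{OPT})-O(rT^3/\varepsilon)\ge f(\mathrm{OPT})-O(\mathrm{Err}/\eta).$$

Since $O^*\cap V_{k-1}=C_{k-1}$, the set $O^*\setminus V_k$ is feasible in stage $k$. It avoids $W_k$, and its value in that stage is $f(O^*\setminus W_k)$. Corollary 4.3, applied conditionally on the earlier stages, gives
$$\mathbb Ef(C_{k-1}\cup S_k)\ge(1-1/e-O(\eta))\,\mathbb Ef(O^*\setminus W_k)-O(\mathrm{Err}/\eta).$$
The sets $W_k$ are disjoint, so submodularity and non-negativity imply
$$\sum_{k=1}^T\big(f(O^*)-f(O^*\setminus W_k)\big)\le f(O^*)-f(O^*\setminus V_T)\le f(O^*).$$
The average of $f(O^*\setminus W_k)$ over $k$ is therefore at least $(1-\eta)f(O^*)$, which proves the bound. $\square$

### 4.2 Privacy Analysis

By Theorem 3.5, each run of Algorithm 1 is $(\varepsilon',\varepsilon'\delta)$-differentially private, even when $W_k$ is released. The score $\mathrm{val}(V_k,\cdot)$ is a maximum of functions of sensitivity 1, so each Exponential Mechanism is $(\varepsilon',0)$-differentially private. Basic composition over these $2T$ steps completes the proof of Theorem 4.1. $\square$

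## 5 Lower Bound above $1-1/e$

**Theorem 5.1.** *Let $0<\gamma\le1/e$ and $k=\lceil52/\gamma\rceil$. Let $r$ be a multiple of $k$, and let $n=rh$ for an integer $h\ge k^3$. There is a monotone class $\mathcal F$ on $n$ elements with the following properties.*

1. *It is $\kappa$-selectable with $\kappa=O(\log(r/\delta))$.*
2. *Let $m\ge r/\varepsilon$ and $\delta\le\varepsilon/k$. Suppose an $(\varepsilon,\delta)$-differentially private algorithm for the constraint $|S|\le r$ always achieves $\mathbb Ef(S)\ge(1-1/e+\gamma)f(\mathrm{OPT})-\Delta$. Then*
$$\Delta=\Omega_\gamma\big(\min\{m,\ r\log(n/r)/\varepsilon\}\big).$$

Divide $\mathcal N$ into $N=r/k$ groups, each made of $h$ blocks of $k$ elements. An agent belongs to one group and *likes* an arbitrary collection of its blocks.

Draw a random subset $K$ of the agent's group as follows, independently across blocks. Take one uniform element from each liked block, and take each element of the other blocks independently with probability $1/k$. Set
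$$f_I(S)=\min\Big\{1,\ \frac{k}{k-1}\Pr[S\cap K\ne\emptyset]\Big\}.$$
This is a truncated coverage function, hence monotone and submodular. A whole liked block has value 1. However, the marginal gain of an element in an untouched block does not depend on whether that block is liked.

### 5.1 A Selector

The following is a variant of the Choosing Mechanism [BNS13].

**Lemma 5.2.** *Suppose $\mathcal N$ is partitioned into $N$ groups. Suppose every demand lies within one group, and either contains at most $b$ elements or omits at most $b$ elements of that group, where $b\ge1$. Then $\mathcal F$ is $O(\log(bN/\delta))$-selectable.*

*Proof.* Intersect all groups and demands with the menu, and discard empty groups. Call a demand *small* if it has at most $b'=b/\eta$ elements, and *large* otherwise. A large demand omits at most an $\eta$ fraction of its group. Let $H=2b'/\delta$, and sample one of the following candidates in proportion to its weight.

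- An element $v$ of some small input demand has weight $2^{n_v}$, where $n_v$ counts all input demands containing $v$.
- A group $g$ has weight $H2^{n_g}$, where $n_g$ counts the large input demands in $g$.

If an element is sampled, output it. If a group is sampled, output a uniform element of it.

Adding a demand multiplies each existing weight by 1 or 2. New candidates appear only if the demand is small, say in group $g$. Their total weight is then at most $2b'2^{n_g}$, which is $\delta$ times the unchanged weight of $g$. So the total weight grows by a factor in $[1,2]$, and the new candidates have probability at most $\delta$. The algorithm is therefore $(\log2,\delta)$-differentially private.

Now suppose the $s$ input demands have a common element. Then some candidate has weight at least $2^s$. Call $s-n_c$ the *deficit* of candidate $c$. The expected number of missed demands is at most $\eta s$ plus the expected deficit. An element candidate of deficit $j$ lies in one of the first $j+1$ small demands. Hence
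$$\Pr[\text{deficit}=j]\le\big(b'(j+1)+NH\big)2^{-j}.$$
Since $\delta\le\eta$, the expected deficit is $O(\log(bN/\delta))$. $\square$

*Proof of Theorem 5.1(1).* For an agent in group $g$, we have $\Pr[S\cap K=\emptyset]\le(1-1/k)^{|S\cap g|}$. If $|S\cap g|\ge k\log k$, then $f_I(S)=1$ and every demand at $S$ is empty.

Otherwise, the blocks of $g$ touched by $S$ contain at most $b=k^2\log k$ elements. All other elements of $g$ have the same marginal gain, and elements outside $g$ have gain zero. Lemma 5.2 applies, with $bN\le r^3$. $\square$

### 5.2 Hard Datasets

*Proof of Theorem 5.1(2).* Let $t=\lfloor1/\varepsilon\rfloor$, and let $d$ be the largest integer with $k^{2d+1}\le h$ and $Ndt\le m$. Then $d\ge1$ and
$$m':=Ndt=\Omega_\gamma(\min\{m,\ r\log h/\varepsilon\}).$$
In each group, draw $d$ independent *types*, each of which likes each block independently with probability $k^{-2}$. The dataset has $t$ agents of each type.

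A group has no block liked by all its types with probability at most $\exp(-hk^{-2d})\le e^{-k}\le1/k$. Choosing one block per group is feasible, so
$$\mathbb Ef(\mathrm{OPT})\ge(1-1/k)m'.$$

Fix a type in group $g$. Let $S$ be the algorithm's output, and let $S'$ be its output after that type is redrawn. Then $S'$ has the same distribution as $S$ but is independent of the original type. So $S'$ touches a block liked by that type with probability at most $\mathbb E|S\cap g|/k^2$. The two datasets differ by $t$ removals and $t$ additions, and group privacy gives
$$\Pr[S\text{ touches a liked block}]\le\frac{e^2\,\mathbb E|S\cap g|}{k^2}+2te^2\delta\le\frac{e^2\,\mathbb E|S\cap g|}{k^2}+\frac{2e^2}{k}.$$

If $S$ touches no liked block, its value to an agent of this type is at most $\psi(|S\cap g|)$, where
$$\psi(s)=\frac k{k-1}\big(1-(1-1/k)^s\big).$$
The function $\psi$ is increasing and concave, and $\psi(k)\le1-1/e+2/k$. The average of $|S\cap g|$ over groups is at most $k$. By Jensen's inequality,
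$$\mathbb Ef(S)\le m'\big(\psi(k)+3e^2/k\big)\le m'(1-1/e+25/k).$$
Comparing with the assumed guarantee gives $\Delta\ge m'(\gamma-26/k)\ge\gamma m'/2$. $\square$

## 6 Applications

In each example we obtain factor $1-1/e-\eta$, for any constant $\eta>0$, with error $O(r\kappa\log m\log(1/\delta)/\varepsilon)$.

**Sparse interests.** Suppose each valuation depends on at most $b$ elements, whose identities are private. Lemma 5.2 with one group gives $\kappa=O(\log(b/\delta))$. The error is independent of $n$, for every matroid and without monotonicity.

**Linear equations.** Let $\mathcal N=\mathbb F^d$ for a finite field $\mathbb F$. Each agent holds a linear equation, and has value 1 if $S$ contains a solution and 0 otherwise.

Kaplan et al. [KMMST24, Theorem A] give a $(1,\delta)$-differentially private algorithm that, with probability $1-\delta$, returns a subspace of the span of its input vectors containing all but $O(d^2\log(d/\delta))$ of them. Apply it to the augmented coefficient vectors, and output a menu element solving the resulting system, or any menu element if there is none. This is a selector for every menu, with $\kappa=O(d^2\log(d/\delta))$ regardless of the size of the field.

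**Linear inequalities.** Suppose instead that each agent holds an inequality on $\mathbb R^d$ with integer coefficients in $[-X,X]$, and we must choose $r$ points. Let $\mathcal N$ contain one point from each cell of the arrangement of all such inequalities.

For monotone valuations under a cardinality constraint, Algorithm 1 can use the menu $\mathcal N$ in every round. Condition 3 is then immediate, and $\sum_uy_u\le r$ still holds. The $(1,\delta)$-differentially private solver of [KMST20], given a feasible system, violates at most
$$\kappa=d^{2.5}\,2^{O(\log^*X)}\,\mathrm{polylog}(d/\delta)$$
constraints with probability $1-\delta$. Padding its input to size $m$ with a constraint on an extra variable makes it a selector. In fixed dimension, the error thus grows as $r\,2^{O(\log^*X)}$. The bounds of [CNZ20, GKKMS24] grow as $r\log X$, and advanced composition gives $r^{3/2}2^{O(\log^*X)}$.

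**Running time.** Given the maximal consistent sets $K_1,\dots,K_L$, a committee can be sampled by the method of Karp and Luby [KL83]. Choose $i$ with probability proportional to $(1+z)^{|K_i|}$, and keep each member of $K_i$ independently with probability $z/(1+z)$. Accept if $K_i$ is the first listed set containing the result. This takes at most $L$ trials in expectation. For equations and inequalities, $L=m^{O(d)}$.
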